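# PINSKER'S CONSTANT FOR DISTRIBUTIONS IS EXACT IF AND ONLY IF THE SOBOLEV INDEX IS POSITIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on $\mathbb R^d$ from a homogeneous Sobolev ball of real order $\beta$ is estimated from $n$ independent observations. The loss is the squared homogeneous Sobolev norm of order $\alpha$, where $-d/2<\alpha<\beta$. The normalized minimax risk is shown to converge for all such indices, and its limit is Pinsker's constant if and only if $\beta>0$. For $\beta\le0$ the limit lies strictly below the constant of every sequence of kernel estimators with non-random kernels. In high dimension, for suitable negative indices, these estimators lose a factor exponential in $d$.

## 1 Introduction

A rate of convergence leaves many estimators tied, and it takes the constant in front of the rate to separate them. For quadratic loss on an ellipsoid, this constant usually comes from Pinsker's theorem [15], according to which a linear estimator is asymptotically minimax. In the Gaussian sequence model, linear estimators never lose more than a factor $1.25$ on an ellipsoid (Donoho, Liu, MacGibbon [3]).

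Efroimovich and Pinsker [5] carried the theorem over to densities, and further proofs are due to Golubev [10] and Schipper [16]. For the mean integrated square error (MISE) on the line, Dalelane [1] passed from integer smoothness to all real $\beta>1/2$. Efromovich [6, 7] reached all $\beta>0$.

The fractional scale, however, does not end at zero. With $\widehat\mu(\omega)=\int e^{i\omega\cdot x}d\mu(x)$, put

$$\|\mu\|_s^2=\frac1{(2\pi)^d}\int|\omega|^{2s}|\widehat\mu(\omega)|^2d\omega,\qquad \mathcal S_\beta(L)=\bigl\{P\text{ a distribution on }\mathbb R^d:\ \|P\|_\beta^2\le L\bigr\}.\tag{1}$$

For $\beta=0$ this is an $L_2$-ball of densities. For $-d/2<\beta<0$ it is a class of distributions of bounded Riesz energy, some of them singular. To follow the scale downwards we take the loss $\|\cdot\|_\alpha^2$, and assume throughout that $-d/2<\alpha<\beta$. The case $\alpha=0$ is the MISE. On the line, $\alpha<0$ gives the MISE of a Riemann–Liouville integral of $P$. For $d\ge3$, $\alpha=-1$ gives the MISE of the Newtonian field of $P$.

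Let us write

$$a=\alpha+\frac d2,\quad b=\beta+\frac d2,\quad r=\beta-\alpha,\quad \theta=\frac ab,\quad v_d=\frac{(4\pi)^{-d/2}}{\Gamma(d/2)}.$$

Pinsker's calculation bounds the minimax risk by $\gamma L^\theta n^{\theta-1}$, where

$$\gamma=\frac{\ell^{1-\theta}}{\theta},\qquad \ell=\frac{v_d\,r}{b(a+b)}.\tag{2}$$

For $d=1$ and $\alpha=0$, $\gamma L^\theta$ is the constant $\gamma(\beta,L)$ of [1]. Nothing in (2) distinguishes $\beta=0$, so one might expect the bound to be exact over the whole range.

We show that it is not. The minimax risk is always asymptotic to $\gamma_*L^\theta n^{\theta-1}$ with some $\gamma_*>0$. If $\gamma_{\rm ker}$ denotes the best constant attainable with non-random kernels, then

$$\gamma_*=\gamma_{\rm ker}=\gamma\quad\text{for }\beta>0,\qquad\qquad \gamma_*<\gamma_{\rm ker}\le\gamma\quad\text{for }\beta\le0 .\tag{3}$$

For each fixed $\alpha<0$, the exact constant therefore jumps at $\beta=0$. Nor is there an analogue of the factor $1.25$. For a small absolute constant $\delta>0$ and $a=r=\delta d/2$, the ratio $\gamma_{\rm ker}/\gamma_*$ grows exponentially in $d$. For $\beta\le0$ we obtain $\gamma_*$ as the value of a variational problem, not in closed form.

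The threshold can be read off the least favorable family of [1], which consists of small oscillations on a plateau of growing width. The plateau must hold many observations per wavelength to make the noise nearly Gaussian. Such a plateau uses a negligible share of $L$ exactly when $\beta>0$. For $\beta\le0$ the Sobolev constraint keeps the local counts bounded on average, and an estimator can profit from their Poisson law.

The first half of (3) is the expected extension of [1, 6, 7], and its proof follows [1, 16]. The second half and the exponential gap are our main contribution. Rates under losses of negative order were studied by Singh et al. [17]. Uppal, Singh and Póczos [18] showed that linear estimators can miss the rate for Besov classes and losses. Here both the class and the loss are Hilbertian, and kernels do attain the rate. The closest antecedent of our strict inequality is the theorem of Dytso, Fauss and Poor [4]: in a finite-dimensional Poisson model, a non-degenerate prior has an affine posterior mean only if it is a product of gamma laws. We need a gain that is proportional to the number of observations and uniform over the priors.

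## 2 Minimax bounds

Let $X_1,\dots,X_n$ be independent with law $P$, and let $P_n$ be their empirical measure. By $H_s$ we denote the real Hilbert space of all $g$, given through a measurable transform with $\widehat g(-\omega)=\overline{\widehat g(\omega)}$, for which $\|g\|_s<\infty$. Thus $\|\cdot\|_0$ is the $L_2$-norm. Convolution means multiplication of transforms.

An estimator is a measurable function of the sample with values in $H_\alpha$. A kernel estimator has the form $K*P_n$, with any non-random $K\in H_\alpha$, which may depend on $n$ and $L$. Put

$$R_n(L)=\inf_{\widetilde f_n}\sup_{P\in\mathcal S_\beta(L)}E\|\widetilde f_n-P\|_\alpha^2,$$

and let $R_n^{\rm ker}(L)$ be the same infimum over kernel estimators.

The map $x\mapsto x/h$ multiplies $\|\mu\|_\alpha^2$ by $h^{2a}$ and $\|\mu\|_\beta^2$ by $h^{2b}$. Hence $R_n(L)=L^\theta R_n(1)$, and likewise for $R_n^{\rm ker}$. We define
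$$\gamma_{\rm ker}=\liminf_{n\to\infty} n^{1-\theta}R_n^{\rm ker}(1).$$
The class is bounded in $H_\alpha$, since every finite signed measure satisfies, for all $W>0$,

$$\|\mu\|_\alpha^2\le \frac{v_d}aW^{2a}\sup_{|\omega|\le W}|\widehat\mu(\omega)|^2+W^{-2r}\|\mu\|_\beta^2 .\tag{4}$$

Here and below we use $(2\pi)^{-d}\int F(|\omega|)d\omega=2v_d\int_0^\infty F(\rho)\rho^{d-1}d\rho$.

The upper bound is the usual one (cf. [16], Theorem 3).

**Theorem 1** *For all $n$ and $L>0$, the kernel with $\widehat K(\omega)=(1-|\omega/W|^r)_+$ and $W^{2b}=nL/\ell$ has maximal risk at most $\gamma L^\theta n^{\theta-1}$ on $\mathcal S_\beta(L)$.*

**Proof** Every kernel satisfies

$$E\|K*P_n-P\|_\alpha^2=\frac{\|K\|_\alpha^2-\|K*P\|_\alpha^2}{n}+\|K*P-P\|_\alpha^2 .\tag{5}$$

In our case $\|K\|_\alpha^2=(r/a)\ell W^{2a}$, and the last term is at most $LW^{-2r}=\ell W^{2a}/n$. The risk is thus at most $\ell W^{2a}/(\theta n)=\gamma L^\theta n^{\theta-1}$. $\square$

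We decide when this bound is exact in four steps:

1) Reduction to a Bayes problem for Poisson processes, in which the constraints need hold only on average.

2) Construction of priors that approach $\gamma$ when $\beta>0$.

3) A nonlinear correction of the best kernel when $\beta\le0$.

4) Estimation of the size of the gap in high dimension.

Write $|\lambda|$ for the mass of a measure and $\lambda(f)=\int f\,d\lambda$. By a *prior* we mean a random nonnegative measure $\lambda=\sum_{i\le p}\vartheta_i\mu_i$ that is not almost surely zero. Here $p$ is finite, the $\vartheta_i$ are bounded random variables, and the $\mu_i$ are fixed finite signed measures in $H_\beta$. Given $\lambda$, let $N$ be a Poisson process with intensity $\lambda$. Set

$$M=E|\lambda|,\quad Q=E\|\lambda\|_\beta^2,\quad B=E\bigl\|\lambda-E[\lambda\mid N]\bigr\|_\alpha^2,\qquad \gamma_*=\sup_{\text{priors}}\frac{B}{M^{1-\theta}Q^\theta}.\tag{6}$$

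The quotient is invariant under dilations of $\mathbb R^d$.

**Theorem 2** *For $-d/2<\alpha<\beta$ and $L>0$,*
$$\lim_{n\to\infty}n^{1-\theta}R_n(L)=\gamma_*L^\theta,\qquad 0<\gamma_*\le\gamma_{\rm ker}\le\gamma .$$

The proof is given in Section 3. Relaxing a constraint to its mean is the minimax Bayes method of Pinsker [15] and of Donoho and Johnstone [2]. Lower bounds from widely spread perturbations appear in Juditsky and Lambert-Lacroix [12].

**Theorem 3** *If $\beta>0$, then $\gamma_*=\gamma$.*

**Proof** Fix $\varepsilon\in(0,1)$. Choose a smooth $w$ supported in $(0,1)^d$ with $0\le w\le1$ and $\|w\|_0^2\ge1-\varepsilon$. Choose a smooth, compactly supported $\chi\ge0$ that equals $1$ on $[0,1]^d$ and has $\int\chi\le1+\varepsilon$. For $T>0$, consider those $k\in\mathbb Z^d$ for which $\omega_k=2\pi k/T$ satisfies $\varepsilon\le|\omega_k|<1$. Put

$$\varphi_k(x)=T^{-d/2}w(x/T)\bigl(\cos(\omega_k\cdot x)+\sin(\omega_k\cdot x)\bigr),\qquad \sigma_k^2=|\omega_k|^{-r}-1 .$$

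Without the factor $w$ these functions are orthonormal on $[0,T]^d$, so $\|\sum t_k\varphi_k\|_0^2\le\sum t_k^2$. The next lemma takes the place of the fractional Leibniz formula in [1]. Like all our lemmas, it is proved in Section 3.

**Lemma 1** *For $s>-d/2$ and $T\to\infty$, uniformly over these $k$,*
$$\tfrac12\bigl(\|\varphi_k\|_s^2+\|\varphi_{-k}\|_s^2\bigr)=|\omega_k|^{2s}\|w\|_0^2+o(1).$$

Let $A$ be a multiple of $T$, and tile $[0,A]^d$ by cubes $x_j+[0,T]^d$. Our prior has the density

$$\lambda(x)=m\,\chi(x/A)+\sqrt m\sum_{j,k}\vartheta_{jk}\,\varphi_k(x-x_j).$$

The variables $\vartheta_{jk}/\sigma_k$ are independent with mean $0$ and variance $1$. They have a common smooth, compactly supported density with Fisher information at most $1+\varepsilon$. We take $m$ so large that always $\lambda\ge m/(1+\varepsilon)$ on $[0,A]^d$. This choice depends on $T$ but not on $A$.

The information matrix $I(\vartheta)$ of $N$ has the entries $\int\partial_{jk}\lambda\,\partial_{j'k'}\lambda/\lambda$. It is therefore at most $1+\varepsilon$ times the identity. The van Trees inequality [9, 19] states that the matrix of mean square errors of any estimator of $\vartheta$ dominates $(EI(\vartheta)+I_0)^{-1}$, where $I_0$ is the information matrix of the prior density. Taking the trace against the $H_\alpha$-Gram matrix of the perturbations gives

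$$B\ge\frac{mA^d}{1+\varepsilon}\,U_T,\qquad U_T=T^{-d}\sum_k\frac{\sigma_k^2}{1+\sigma_k^2}\|\varphi_k\|_\alpha^2 .$$

The coefficients are centered and independent. Hence $M\le(1+\varepsilon)mA^d$ and

$$Q=mA^d\bigl(V_T+mA^{-2\beta}\|\chi\|_\beta^2\bigr),\qquad V_T=T^{-d}\sum_k\sigma_k^2\|\varphi_k\|_\beta^2 .$$

Because $\beta>0$, letting $A\to\infty$ yields $\gamma_*\ge(1+\varepsilon)^{-2}U_TV_T^{-\theta}$. By Lemma 1, as $T\to\infty$,

$$U_T\to2v_d\|w\|_0^2\int_\varepsilon^1(1-\rho^r)\rho^{2a-1}d\rho,\qquad V_T\to2v_d\|w\|_0^2\int_\varepsilon^1(\rho^{-r}-1)\rho^{2b-1}d\rho .$$

As $\varepsilon\to0$, these limits tend to $\ell/\theta$ and $\ell$. Thus $\gamma_*\ge\gamma$. $\square$

For $\beta\le0$ the plateau term in $Q$ no longer disappears. The next theorem shows that no other construction can succeed.

**Theorem 4** *If $-d/2<\alpha<\beta\le0$, then $\gamma_*<\gamma_{\rm ker}$.*

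**Proof** We first replace sequences of kernels by a single kernel.

**Lemma 2** *There is a nonzero $K\in H_\alpha$ such that every nonzero finite measure $\lambda\ge0$ in $H_\beta$ satisfies*
$$\|K\|_\alpha^2+\frac{\|K*\lambda-\lambda\|_\alpha^2}{\|\lambda\|_\beta^2}\le\gamma_{\rm ker}.\tag{7}$$

By dilation we may restrict (6) to priors with $Q=M$, for which the quotient is $B/M$. For such a prior, (7) gives

$$E\|K*N-\lambda\|_\alpha^2=\|K\|_\alpha^2M+E\|K*\lambda-\lambda\|_\alpha^2\le\gamma_{\rm ker}M .\tag{8}$$

We shall construct a statistic that is positively correlated with the error $K*N-\lambda$, whatever the prior.

Let $\mathcal T$ be the space of real functions $f$ with $\widehat f\in C_c^\infty$. For $f\in\mathcal T$, define $f^K$ by $\widehat{f^K}=\overline{\widehat K}\,\widehat f$. Since $\alpha<0$, $\widehat K$ is locally square integrable. So $f^K$ is real, continuous and square integrable, vanishes at infinity, and has a compactly supported transform. For $\phi,\psi\in\mathcal T$ put

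$$h=\phi\,\psi^K-\psi\,\phi^K\in\mathcal T,\qquad\kappa=h^K .$$

**Lemma 3** *The functions $\phi,\psi\in\mathcal T$ can be chosen so that $\kappa\not\equiv0$.*

Fix such a pair. Write $f_z=f(\cdot-z)$, and let $\langle\cdot,\cdot\rangle$ be the $L_2$-pairing. For $f\in\mathcal T$ define

$$\begin{aligned}
e_z(f)&=\langle f_z,K*N-\lambda\rangle=N(f_z^K)-\lambda(f_z),\\
u_z=u_z(N)&=\max\bigl\{-1,\min\{1,N(\kappa_z)\}\bigr\},\\
D_z(f)&=\sum_{x\in N}f_z(x)\,u_z(N-\delta_x)-u_z(N)\,N(f_z^K).
\end{aligned}$$

The last two quantities depend on $N$ alone.

Mecke's formula ([13], Theorem 4.1) states that, given $\lambda$,
$$E\sum_{x\in N}F(x,N-\delta_x)=E\int F(x,N)\,\lambda(dx)$$
for integrable $F$. In our application $F$ is bounded by a polynomial in $|N|$. Adding a point $x$ to $N$ increases $e_z(\psi)$ by $\psi^K_z(x)$. Consequently

$$\begin{aligned}
E\,D_z(\phi)e_z(\psi)&=E\,u_z\bigl[\lambda(\phi_z)e_z(\psi)+\lambda(\phi_z\psi_z^K)-N(\phi_z^K)e_z(\psi)\bigr]\\
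&=E\,u_z\bigl[\lambda(\phi_z\psi_z^K)-e_z(\phi)e_z(\psi)\bigr].
\end{aligned}$$

Exchange $\phi$ and $\psi$ and subtract. The product of the errors cancels, and $E\,u_z\lambda(h_z)$ remains on the right. Since $\lambda(h_z)=N(\kappa_z)-e_z(h)$, we arrive at

$$E\bigl[D_z(\phi)e_z(\psi)-D_z(\psi)e_z(\phi)+u_ze_z(h)\bigr]=E\,u_zN(\kappa_z).\tag{9}$$

The right side is nonnegative. The assumption $\beta\le0$ makes its integral proportional to $M$.

**Lemma 4** *Let $\beta\le0$. There are $\eta,C>0$ such that, for all priors with $Q=M$ and all $f\in\{\phi,\psi,h\}$,*
$$E\int\bigl(D_z(f)^2+e_z(f)^2+u_z^2\bigr)dz\le CM,\qquad E\int u_zN(\kappa_z)\,dz\ge\eta M .$$

Now consider the statistic

$$g=\int\bigl[D_z(\phi)\psi_z-D_z(\psi)\phi_z+u_zh_z\bigr]dz .$$

It is a sum of three convolutions of $L_2$-functions with elements of $\mathcal T$. For $f\in\mathcal T$ the function $|\omega|^{-\alpha}\widehat f(\omega)$ is bounded. Lemma 4 therefore gives $E\|g\|_{-\alpha}^2\le C'M$, with $C'$ independent of the prior. The lemma also allows us to integrate (9) over $z$, and so

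$$E\langle g,K*N-\lambda\rangle\ge\eta M .$$

Let $g^\sharp$ have the transform $|\omega|^{-2\alpha}\widehat g$. Then $\|g^\sharp\|_\alpha=\|g\|_{-\alpha}$, and the $H_\alpha$-product with $g^\sharp$ equals the $L_2$-pairing with $g$. Expanding the square and using (8), we find

$$B\le E\Bigl\|K*N-\frac{\eta}{C'}\,g^\sharp-\lambda\Bigr\|_\alpha^2\le\Bigl(\gamma_{\rm ker}-\frac{\eta^2}{C'}\Bigr)M .$$

Hence $\gamma_*\le\gamma_{\rm ker}-\eta^2/C'$. $\square$

This perturbation argument says little about the size of the gain. In high dimension, a different estimator shows that it can be arbitrarily large.

**Theorem 5** *There is an absolute constant $\delta\in(0,1/4)$ with the following property. If $a\ge1$, $r\ge1$ and $b=a+r\le\delta d$, then*
$$\frac{\theta^a}{5b}\ \le\ \frac{\gamma_*}{\gamma}\ \le\ \frac{\gamma_*}{\gamma_{\rm ker}}\ \le\ 1000\,b^{3/2}e^{-\delta\min(a,r)} .$$
*In particular, for $a=r=\delta d/2$ and $d\to\infty$, the quantity $\ln(\gamma_{\rm ker}/\gamma_*)$ is of exact order $d$.*

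**Proof** We shall use Stirling's bounds $\sqrt{2\pi/x}\le\Gamma(x)(e/x)^x\le e$ for $x\ge1$.

For $t>0$ and a finite signed measure $\mu$, put
$$\zeta=\frac{t|x-y|^2}4,\qquad G_t(\mu)=\iint e^{-\zeta}d\mu(x)\,d\mu(y).$$
Let $-d/2<s<0$. Writing $|\omega|^{2s}=\Gamma(-s)^{-1}\int_0^\infty e^{-|\omega|^2/t}\,t^{s-1}dt$, we obtain

$$\|\mu\|_s^2=c_s\int_0^\infty G_t(\mu)\,t^{s+d/2-1}dt,\qquad c_s=\frac{(4\pi)^{-d/2}}{\Gamma(-s)} .\tag{10}$$

Take any prior. By (10) with $s=\alpha$,
$$B=c_\alpha\int_0^\infty B_t\,t^{a-1}dt,\qquad B_t=E\,G_t\bigl(\lambda-E[\lambda\mid N]\bigr).$$
By (10) with $s=\beta$, $\|\lambda\|_\beta^2=c_\beta\Gamma(b)\iint(|x-y|^2/4)^{-b}d\lambda\,d\lambda$. Hence

$$E\iint\Bigl(\frac b{e\zeta}\Bigr)^bd\lambda\,d\lambda\ \le\ Q_t:=\frac{\sqrt b\;Q}{c_\beta\,t^b} .\tag{11}$$

Fix $t$. Choose unit vectors $\Phi_x\in L_2(\mathbb R^d)$, translates of one Gaussian function, with $\langle\Phi_x,\Phi_y\rangle=e^{-\zeta/2}$. The operator
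$$\mathcal C(\mu)=\int\Phi_x\otimes\Phi_x\,d\mu(x)$$
has the squared Hilbert–Schmidt norm $\|\mathcal C(\mu)\|_{\rm HS}^2=G_t(\mu)$. Thus $B_t$ is the Bayes risk for estimating $\mathcal C(\lambda)$ in this norm.

The estimator $\mathcal C(N)$ gives $B_t\le M$. The estimator $0$ gives $B_t\le Q_t$, since $e^{-\zeta}\le(b/(e\zeta))^b$. When $M$ and $Q_t$ are comparable, we do much better by soft thresholding the eigenvalues of $\mathcal C(N)$, a device known from covariance estimation (Lounici [14]). Let $\nu_j$ be the eigenvalues of $\mathcal C(\lambda)$, and put $\Psi=\sum_j\min(\nu_j,\nu_j^2)$.

**Lemma 5** *For fixed $\lambda$ and $\tau\ge1$,*
$$E\bigl\|(\mathcal C(N)-\tau)_+-\mathcal C(\lambda)\bigr\|_{\rm HS}^2\le9\tau\Psi+15|\lambda|/\tau .$$

**Lemma 6** *There is an absolute constant $J_0\ge13$ such that, with $J=\lfloor b/J_0\rfloor$,*
$$\Psi\le4^{-J}\Bigl(2|\lambda|+\iint\Bigl(\frac b{e\zeta}\Bigr)^bd\lambda\,d\lambda\Bigr).$$

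Take $\tau=2^J$ and $\varepsilon=84\cdot2^{-b/J_0}$. The two lemmas and (11) give
$$B_t\le2^{-J}(33M+9Q_t)\le\varepsilon\max(M,Q_t).$$
Together with $B_t\le\min(M,Q_t)$, this implies

$$B_t\le\min(\varepsilon M,Q_t)+\min(M,\varepsilon Q_t).$$

For $x,y>0$ we have $\int_0^\infty\min(x,yt^{-b})\,t^{a-1}dt=x^{1-\theta}y^\theta\, b/(ar)$. It follows that

$$\gamma_*\le\frac{b^{3/2}}{ar}\bigl(\varepsilon^{1-\theta}+\varepsilon^\theta\bigr)\frac{c_\alpha}{c_\beta^\theta}\le\frac{168\,b^{3/2}}{ar}\,2^{-\min(a,r)/J_0}\,\frac{c_\alpha}{c_\beta^\theta}.\tag{12}$$

Set $\delta=\ln2/(5J_0)$. Our assumptions imply $d\ge8$, and $(\ln\Gamma)''(x)\le2/x\le8/d$ for $x\ge d/4$. The error bound for linear interpolation of $\ln\Gamma$ on $[d/2-b,d/2]$, with $\theta(1-\theta)b^2=ar$, yields

$$\frac{c_\alpha}{c_\beta^\theta}=v_d^{1-\theta}\,\frac{\Gamma(d/2)^{1-\theta}\,\Gamma(d/2-b)^\theta}{\Gamma(d/2-\theta b)}\le v_d^{1-\theta}e^{4ar/d}\le v_d^{1-\theta}e^{4\delta\min(a,r)} .\tag{13}$$

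To bound $\gamma_{\rm ker}$ from below, apply (7) to the multiple $\lambda$ of a normal law with $|\widehat\lambda(\omega)|^2=\exp\{b(1-|\omega|^2/W^2)\}$. Choose $W$ so that

$$1=\|\lambda\|_\beta^2=v_d\,\Gamma(b)(e/b)^b\,W^{2b}\le e\,v_dW^{2b}.$$

For $|\omega|\le W$ we have $|\widehat\lambda|\ge1$, so $|\widehat K|^2+|1-\widehat K|^2|\widehat\lambda|^2\ge1/2$ there. Therefore

$$\gamma_{\rm ker}\ge\frac{v_dW^{2a}}{2a}\ge\frac{v_d^{1-\theta}}{2ea}.\tag{14}$$

Since $336e<1000$, (12)–(14) prove the last inequality of the theorem. The middle one is contained in Theorem 2.

For the first, let $P_0$ be the normal law with $|\widehat P_0|^2=e^{-|\omega|^2}$, so that $\|P_0\|_s^2=v_d\Gamma(s+d/2)$. Let $\lambda$ be $0$ or $P_0$ with equal probabilities. Only the event $N=0$ leaves any doubt about $\lambda$, and $B=\|P_0\|_\alpha^2/(2+2e)$. Hence

$$\gamma_*\ge\frac{v_d^{1-\theta}\,\Gamma(a)}{(1+e)\Gamma(b)^\theta}\ge\frac{\sqrt{2\pi}}{e(1+e)}\,\frac{v_d^{1-\theta}\theta^a}{\sqrt a}\ge\frac{v_d^{1-\theta}\theta^a}{5\sqrt a}.$$

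It remains to note that $\gamma\le v_d^{1-\theta}/\theta$ and $\theta/\sqrt a\ge1/b$. $\square$

We have not optimized $\delta$. Whether the gap is exponential for all fixed ratios $-1/2<\alpha/d<\beta/d<0$ is left open.

## 3 Remaining Proofs

**Proof of Theorem 2** The two-point prior just used has $B>0$ for all admissible indices, so $\gamma_*>0$. Once the limit is established, the other inequalities follow from Theorem 1.

*Lower bound.* Fix a prior. Put $\varepsilon_k=k^{-1/3}$, and let $k$ be the least positive integer with $kM(1-2\varepsilon_k)\ge n$. Then $k\sim n/M$. Take independent copies $(\lambda_j,N_j)$, $j\le k$, of $(\lambda,N)$, and translate the $j$th pair by a vector $z_j$. Let $\Lambda$ be the sum of the translated intensities and $\mathcal N$ the sum of the translated processes.

By the Riemann–Lebesgue lemma, the inner products of distant translates of the finitely many $\mu_i$ tend to zero, in both $H_\alpha$ and $H_\beta$. We can therefore choose the $z_j$ so that always

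$$\Bigl|\|\Lambda\|_s^2-\sum_j\|\lambda_j\|_s^2\Bigr|\le1,\qquad s=\alpha,\beta .$$

In particular $\|\Lambda\|_\alpha^2\le Ck$, with $C$ depending on the prior only. The errors $\lambda_j-E[\lambda_j\mid N_j]$ are independent and centered. So every estimator of $\Lambda$ based on $N_1,\dots,N_k$, randomized or not, has mean risk at least $kB$.

By Chebyshev's inequality, the event

$$\Omega=\bigl\{\,\bigl||\Lambda|-kM\bigr|\le\varepsilon_kkM,\quad\|\Lambda\|_\beta^2\le(1+\varepsilon_k)kQ,\quad|\mathcal N|\ge n\,\bigr\}$$

has probability tending to $1$. On $\Omega$, the distribution $P=\Lambda/|\Lambda|$ lies in $\mathcal S_\beta(L_k)$, for a non-random $L_k\sim Q/(kM^2)$. Given $\Lambda$ and $|\mathcal N|\ge n$, drawing $n$ points of $\mathcal N$ at random without replacement produces an independent sample from $P$.

Apply any estimator $\widetilde f_n$ to this sample. Let $\widetilde\Lambda$ be the projection of $kM\widetilde f_n$ onto the ball $\{\|g\|_\alpha^2\le Ck\}$, and put $\widetilde\Lambda=0$ if $|\mathcal N|<n$. On $\Omega$,

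$$\|\widetilde\Lambda-\Lambda\|_\alpha\le kM\|\widetilde f_n-P\|_\alpha+\frac{\varepsilon_k}{1-\varepsilon_k}\sqrt{Ck}.$$

Off $\Omega$ the left side is at most $2\sqrt{Ck}$. Minkowski's inequality and the infimum over $\widetilde f_n$ give
$$\sqrt{kB}\le kM\sqrt{R_n(L_k)}+o(\sqrt k).$$
Since $R_n(L_k)=L_k^\theta R_n(1)$, this means that $\liminf n^{1-\theta}R_n(1)\ge BM^{\theta-1}Q^{-\theta}$.

*Upper bound.* We may restrict the class to its absolutely continuous members without changing $R_n(L)$. Indeed, let $\pi_h$ be the centered normal law with covariance $h^2\,\mathrm{Id}$. Adding independent noise turns a sample from $P$ into one from $P*\pi_h\in\mathcal S_\beta(L)$. Averaging an estimator over this noise does not increase its risk. Finally, (4) gives

$$\|P-P*\pi_h\|_\alpha^2\le\frac{v_d}{4a}h^4W^{2a+4}+LW^{-2r},$$

which is uniformly small if we take first $W$ large and then $h$ small.

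We may also restrict the estimators to take values in a closed ball of $H_\alpha$ containing the class. These estimators form a convex, weakly compact subset of the $H_\alpha$-valued $L_2$-space over a standard normal law on $\mathbb R^{dn}$. The risk at an absolutely continuous $P$ is convex and, by bounded convergence, norm continuous on this set. It is thus weakly lower semicontinuous.

Fan's minimax theorem [8] permits the exchange of infimum and supremum for a function that is convex and lower semicontinuous on a compact convex set in one argument and affine in the other. So $R_n(L)$ is the supremum of the $n$-sample Bayes risks $B^{(n)}$ over finitely supported laws of $P$ on the restricted class.

Given such a law, consider the prior $\lambda=mP$ with $m=n-n^{3/4}$. The count $|N|$ is independent of $P$, and the Bayes risk does not increase with the sample size. Hence

$$m^2\Pr(|N|\le n)\,B^{(n)}\le B\le\gamma_*\,m^{1-\theta}(m^2L)^\theta .$$

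As $\Pr(|N|\le n)\to1$, we conclude that $R_n(L)\le(1+o(1))\gamma_*L^\theta n^{\theta-1}$. $\square$

**Proof of Lemma 1** By the parallelogram law, the left side is the squared norm of $T^{-d/2}w(x/T)e^{i\omega_k\cdot x}$, namely

$$(2\pi)^{-d}\int|\omega_k+\xi/T|^{2s}\,|\widehat w(\xi)|^2d\xi .$$

For $|\xi|\le\sqrt T$ the weight is $|\omega_k|^{2s}+o(1)$, uniformly. For $|\xi|>\sqrt T$ and any $q>0$, we have $|\widehat w(\xi)|^2\le C_qT^{-q}(1+|\xi|/T)^{-q}$. This region contributes at most
$$C_qT^{d-q}\int|\omega_k+y|^{2s}(1+|y|)^{-q}dy .$$
Since $2s>-d$, this tends to zero uniformly when $q$ is large. $\square$

**Proof of Lemma 2** We have $n^{1-\theta}R_n^{\rm ker}(1)=nR_n^{\rm ker}(1/n)$. Along a subsequence, choose kernels $K_n$ with maximal risk $\rho_n/n$ on $\mathcal S_\beta(1/n)$, where $\rho_n\to\gamma_{\rm ker}$.

As $h\to\infty$, the norms $\|\pi_h\|_\alpha$ and $\|\pi_h\|_\beta$ tend to zero. So does $\|K_n*\pi_h\|_\alpha$, by dominated convergence. Inserting $P=\pi_h$ in (5) therefore gives $\|K_n\|_\alpha^2\le\rho_n$. Along a further subsequence, $K_n$ converges weakly to some $K\in H_\alpha$.

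By homogeneity we may assume $\|\lambda\|_\beta=1$. Let $n\ge|\lambda|^2$ and $0<q<n^{-1/2}$. For large $h$, the distribution $P=q\lambda+(1-q|\lambda|)\pi_h$ lies in $\mathcal S_\beta(1/n)$. Insert it in (5), let $h\to\infty$, and then let $q\uparrow n^{-1/2}$. We obtain

$$\rho_n\ge\|K_n\|_\alpha^2+\|K_n*\lambda-\lambda\|_\alpha^2-\frac1n\|K_n*\lambda\|_\alpha^2 .$$

Convolution with $\lambda$ is a bounded operator on $H_\alpha$. So the last term tends to zero, and weak lower semicontinuity gives (7). The kernel $K$ is not zero, because $\|\lambda\|_\alpha/\|\lambda\|_\beta$ is unbounded under dilations. $\square$

**Proof of Lemma 3** Put $k=\overline{\widehat K}$. Then

$$\kappa(0)=(2\pi)^{-2d}\iint k(\xi+\xi')\bigl(k(\xi')-k(\xi)\bigr)\,\widehat\phi(\xi)\,\widehat\psi(\xi')\,d\xi\,d\xi' .$$

Suppose that this vanishes for all $\phi,\psi\in\mathcal T$. By bilinearity it then vanishes for all complex $\widehat\phi,\widehat\psi\in C_c^\infty$. So the locally integrable function $k(\xi+\xi')(k(\xi')-k(\xi))$ is zero almost everywhere.

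Since $K\ne0$, there is a set $F$ of positive measure such that $k(\omega-\cdot)=k$ almost everywhere for each $\omega\in F$. Composing two such reflections shows that every element of $F-F$ is a period of $k$. By Steinhaus' theorem, $F-F$ contains a ball around $0$. Hence every vector is a period, and $k$ is constant almost everywhere. But $\|K\|_\alpha<\infty$ forces this constant to be zero, a contradiction. $\square$

**Proof of Lemma 4** For bounded $f\in L_2$, the variance formula for Poisson sums gives

$$E\int N(f_z)^2dz=\|f\|_0^2\,M+E\int\lambda(f_z)^2dz .\tag{15}$$

Suppose that $f$ is smooth, and that $f$ and all its derivatives are integrable. Then $\widehat f$ is bounded and rapidly decreasing. As $\alpha<\beta\le0$, we get $|\widehat f|\le C\min(|\omega|^\alpha,|\omega|^\beta)$. By Parseval's equality,

$$\int\lambda(f_z)^2dz\le C\|\lambda\|_\beta^2 .\tag{16}$$

For $f\in\mathcal T$, write $\lambda(f_z^K)=\lambda(f_z)+\langle f_z,K*\lambda-\lambda\rangle$. The same bound on $\widehat f$, together with (7), gives

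$$\int\lambda(f_z^K)^2dz\le C\|\lambda\|_\beta^2+C\|K*\lambda-\lambda\|_\alpha^2\le C'\|\lambda\|_\beta^2 .\tag{17}$$

Each $f\in\mathcal T$ satisfies $|f|\le\bar f$, where $\bar f$ is a multiple of $(1+|x|^2)^{-d}$, and (16) applies to $\bar f$. Moreover,

$$|D_z(f)|\le N(\bar f_z)+|N(f_z^K)|,\qquad|e_z(f)|\le|N(f_z^K)|+|\lambda(f_z)|,\qquad|u_z|\le|N(h_z^K)| .$$

The first assertion now follows from (15)–(17) and $Q=M$.

For the second, recall that $\kappa$ is continuous, not identically zero, and vanishes at infinity. So there is a nonzero $f\in C_c^\infty$ with $0\le f\le1-\cos\kappa$. Put $Y=N(\kappa_z)$ and $y_z=\lambda(f_z)$. Then
$$u_zY=\min(|Y|,Y^2)\ge1-\cos Y,\qquad \bigl|E[e^{iY}\mid\lambda]\bigr|=e^{-\lambda(1-\cos\kappa_z)}\le e^{-y_z}.$$
Thus $E[u_zY\mid\lambda]\ge1-e^{-y_z}\ge y_z/(1+y_z)$. By the Cauchy–Schwarz inequality,

$$E\int\frac{y_z}{1+y_z}\,dz\ge\frac{\bigl(E\int y_z\,dz\bigr)^2}{E\int y_z\,dz+E\int y_z^2\,dz}.$$

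Here $E\int y_z\,dz=M\int f$, and $E\int y_z^2\,dz\le CM$ by (16). The right side is therefore at least $\eta M$. $\square$

**Proof of Lemma 5** All norms of operators are Hilbert–Schmidt norms. Write $S(x)=(x-\tau)_+$. For self-adjoint Hilbert–Schmidt operators $X,X'$ with eigenvalues $x_i,x_j'$ and orthonormal eigenbases $f_i,f_j'$,

$$\|S(X)-S(X')\|^2=\sum_{i,j}\bigl(S(x_i)-S(x_j')\bigr)^2\langle f_i,f_j'\rangle^2\le\|X-X'\|^2 .$$

Let $\mathcal C=\mathcal C(\lambda)$. Let $\Pi$ project onto the span of its eigenvectors with $\nu_j>1$, and put $\Pi'=1-\Pi$. Decompose

$$\mathcal C(N)=\Pi\mathcal C+Y+Z,\qquad Y=\Pi'\,\mathcal C(N)\,\Pi' .$$

The operators $\Pi\mathcal C$ and $Y$ act on orthogonal subspaces, so $S(\Pi\mathcal C+Y)=S(\Pi\mathcal C)+S(Y)$. Consequently

$$\|S(\mathcal C(N))-\mathcal C\|^2\le3\bigl(\|Z\|^2+\|S(\Pi\mathcal C)-\mathcal C\|^2+\|S(Y)\|^2\bigr).\tag{18}$$

The operator $Z$ is the centered Poisson sum of the terms $\Phi_x\otimes\Phi_x-\Pi'\Phi_x\otimes\Pi'\Phi_x$. Each has squared norm $1-\|\Pi'\Phi_x\|^4\le2\|\Pi\Phi_x\|^2$. Hence $E\|Z\|^2\le2\operatorname{tr}(\Pi\mathcal C)\le2\Psi$.

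The second term in (18) equals $\sum_j\min(\nu_j,\tau)^2$, which is at most $\tau\Psi$.

For the third term, use $\|S(Y)\|^2\le\operatorname{tr}Y^3/\tau$. Expand the trace over triples of points of $N$, and separate the triples with three, two and one distinct indices. The factorial moment measures of $N$ are the powers of $\lambda$. With $\mathcal C_0=\Pi'\mathcal C$, this gives

$$E\operatorname{tr}Y^3\le\operatorname{tr}\mathcal C_0^3+3\operatorname{tr}\mathcal C_0^2+|\lambda|\le5|\lambda|,$$

because $0\le\mathcal C_0\le1$ and $\operatorname{tr}\mathcal C_0\le|\lambda|$. Inserting the three bounds in (18) proves the lemma. $\square$

**Proof of Lemma 6** We first split the function $e^{-\zeta/2}$. Put $\xi=\zeta/b$ and $p=e^{3(\xi-1)}$. The function

$$q(\xi)=\ln\max\bigl\{1,\ 8|1-p|\max(1,p)\bigr\}$$

is continuous on $[0,\infty)$, vanishes near $\xi=1$, and is $O(\xi)$ at infinity. So there is an absolute constant $J_0\ge13$ with

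$$2q(\xi)\le J_0\,(\xi-1-\ln\xi)\qquad\text{for all }\xi>0 .\tag{19}$$

By the binomial theorem, $e^{-\zeta/2}=F_1(\zeta)+F_2(\zeta)$, where

$$F_1=e^{-\zeta/2}\sum_{j=J}^{2J}\binom{2J}jp^j(1-p)^{2J-j},\qquad F_2=e^{-\zeta/2}\sum_{j=0}^{J-1}\binom{2J}jp^j(1-p)^{2J-j}.$$

Since $p=e^{-3}e^{3\zeta/b}$, the function $F_1$ is a finite combination $\sum_i d_ie^{-t_i\zeta}$ with rates $t_i\ge1/2-6J/b>0$. Its coefficients satisfy

$$\sum_i|d_i|\le\sum_{j=J}^{2J}\binom{2J}je^{-3j}(1+e^{-3})^{2J-j}\le\bigl(4e^{-3}(1+e^{-3})\bigr)^J\le4^{-J}.\tag{20}$$

Next, $|F_2|\le e^{-\zeta/2}\bigl(4|1-p|\max(1,p)\bigr)^J$. By (19) and $JJ_0\le b$,

$$F_2^2\le4^{-J}e^{-\zeta+2Jq(\xi)}\le4^{-J}e^{-\zeta+b(\xi-1-\ln\xi)}=4^{-J}\Bigl(\frac b{e\zeta}\Bigr)^b .\tag{21}$$

Let $V:L_2(\mathbb R^d)\to L_2(\lambda)$ be given by $Vf(x)=\langle f,\Phi_x\rangle$. Then $\mathcal C(\lambda)=V^*V$ has the same nonzero eigenvalues as $VV^*$, the integral operator on $L_2(\lambda)$ with kernel $e^{-\zeta/2}$. Regard $F_1$ and $F_2$ as integral operators on this space as well, and put $X=\min(VV^*,1)$. Then $0\le X\le1$, $\|X\|_{\rm HS}^2\le\Psi$, and

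$$\Psi=\operatorname{tr}(VV^*X)=\operatorname{tr}(F_1X)+\operatorname{tr}(F_2X).$$

Each Gaussian kernel $e^{-t_i\zeta}$ defines a nonnegative operator of trace $|\lambda|$. By (20), the first term is thus at most $4^{-J}|\lambda|$. The second is at most $\frac12\|F_2\|_{\rm HS}^2+\frac12\Psi$. Therefore
$$\Psi\le2\cdot4^{-J}|\lambda|+\iint F_2^2\,d\lambda\,d\lambda,$$
and (21) completes the proof. $\square$
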